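\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title{Instance-Wise Tight Final Iteration Bound of Q-Learning:\\ Linear Comparison System Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best finite-time bounds on the final iterate of constant step-size Q-learning are tight for the hardest Markov decision process, but they can be far from the actual error on a given one. This paper bounds the expected sup-norm error from above and from below by the same quantity, for every finite discounted process and every i.i.d.\ sampling distribution with full support. The quantity is the optimal value of a convex $H_2$ design problem over linear comparison systems. For step-sizes below the inverse square of the effective horizon, up to logarithms, the two bounds differ only by a logarithmic rescaling of the step-size, a remainder linear in the step-size, and a geometric transient. Neither an action gap nor a unique optimal policy is assumed. The result recovers the quartic worst-case sample complexity and gives smaller explicit bounds on other instances. It also shows that a mild change of the behavior policy at one state can multiply the error by the square root of the horizon, up to logarithms.
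\end{abstract}
\begin{IEEEkeywords}
Reinforcement learning, Q-learning, switching system, comparison system, instance-dependent bound, finite-time analysis
\end{IEEEkeywords}

\section{Introduction}

Q-learning~\cite{watkins} estimates the optimal Q-function $Q^*$ of a Markov decision process (MDP) from sampled transitions. With a constant step-size $\alpha$, its iterate $Q_k$ settles at a nonzero error level. This level decides how large the step-size may be for a prescribed accuracy, and hence how many samples are spent.

Lee~\cite{lee2024} studied the final iterate under i.i.d.\ observations by enclosing it between two comparison systems. Let $H=1/(1-\gamma)$ be the effective horizon, $n$ the number of state-action pairs, and $d_{\min},d_{\max}$ the extreme sampling probabilities. Put $\rho=1-\alpha d_{\min}/H$. Theorem~2 of~\cite{lee2024} states that
\begin{equation}\label{eq:lee}
\E\|Q_k-Q^*\|_\infty\le \frac{9d_{\max}nH^{5/2}\sqrt\alpha}{d_{\min}^{3/2}}+2n^{3/2}H\rho^k+O(k\rho^{k-1}).
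\end{equation}
The sharpest analyses of asynchronous Q-learning~\cite{li2024,peng} correspond to an error level $\tilde{\mathcal O}(H^{3/2}\sqrt\alpha)$, where $\tilde{\mathcal O}$ hides logarithms. A hard MDP in~\cite{li2024} attains this order. These results do not determine the error on any other MDP. The obstacle is the maximization in the update, which turns noise into bias. The amount of bias depends on the action gaps, the variances, the transition structure and the sampling distribution together.

The goal of this paper is to determine the error for each instance. To an MDP and a sampling distribution we attach a deterministic nondecreasing function $\Gamma$, which does not depend on $\alpha$ or $k$. With $L=\log(eH/d_{\min})$, we prove that
\begin{equation}\label{eq:main}
\Gamma\big(c\sqrt{\alpha/L}\big)-R_k\;\le\;\E\|Q_k-Q^*\|_\infty\;\le\;\Gamma\big(CL\sqrt\alpha\big)+R_k,
\qquad R_k=C(H\rho^k+\alpha H^2L),
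\end{equation}
whenever $\alpha H^2L^2$ is below a universal constant. Here $c$ and $C$ are universal. The value $\Gamma(\kappa)$ is the best error certificate that a linear comparison system can provide at noise level $\kappa$. The right inequality says that every such certificate is valid. The left inequality says that no method of analysis can do substantially better on any instance, although the dynamics are nonlinear. To our knowledge, this is the first two-sided bound of this kind for standard Q-learning.

The function $\Gamma$ can be estimated by hand. We show that $\Gamma(\kappa)\le4\kappa H^{3/2}$ always holds, which recovers the worst-case order. A finer estimate involves only a total variance and the number of near-ties met along a trajectory. We also give an MDP on which $\Gamma(\kappa)$ grows from at most $2\kappa H$ to at least $\kappa H^{3/2}/100$ when the behavior policy at one state changes from $(\frac12,\frac12)$ to $(\frac14,\frac34)$.

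\paragraph*{Related Works}
Constant step-size bounds were obtained in~\cite{beck,chen}. The switching system model appears in~\cite{lee2023,lee2024}, and its transient rates were refined in~\cite{lee2026a,lee2026b}. Wainwright~\cite{wainwright} proved variance-dependent upper bounds by splitting an autoregressive noise process from the error. Peng~\cite{peng} compared Q-learning with Bellman fixed points whose rewards carry a noise bonus. Our upper bound uses both devices. In the family of systems introduced below, Peng's envelopes correspond to the zero input, and the lower comparison system of~\cite{lee2023,lee2024} corresponds to feedback by an optimal policy.

The steady state of Q-learning and its bias as $\alpha\to0$ are studied in~\cite{zhang2024,zhang2026}. The latter shows that ties can produce a bias of order $\sqrt\alpha$. Instance-dependent limits for arbitrary estimators are studied in~\cite{khamaru}, where they are matched by a variance-reduced algorithm.

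Two further ideas come from outside reinforcement learning. Replacing a nonlinear decision by an affine function of the disturbances is standard in robust optimization~\cite{bental}. Our lower bound combines a projection onto sums of independent variables, in the spirit of H\'ajek~\cite{hajek}, with the truncation argument behind Talagrand's level-one inequality~\cite{talagrand}.

\section{Preliminaries}

\subsection{Notation}
Inequalities, absolute values and powers of vectors are entrywise. The all-ones vector is $\one$, the $i$th basis vector is $\one_i$, and $\one_{\mathcal C}$ is the indicator of a set $\mathcal C$. The $i$th row of a matrix $X$ is $X_i$. The letters $c,C,C_1,C_2$ denote positive universal constants, and $c,C$ may change from line to line. For a random vector $Z$ with at most $n$ entries,
\[
\|Z\|_{L^p}:=(\E\|Z\|_\infty^p)^{1/p}\le n^{1/p}\max_i\|Z(i)\|_{L^p}.
\]

\subsection{Markov decision problem}
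Let $\mathcal S$ be a finite state space, and let each state have a finite nonempty set of actions. State-action pairs are written $i=(s,a)$, and there are $n\ge2$ of them. The transition matrix is $P\in\mathbb R^{n\times|\mathcal S|}$, the reward is $r(i,s')$, and the discount factor is $\gamma\in[0,1)$. Put $V^*(s)=\max_aQ^*(s,a)$, and fix a deterministic optimal policy $\pi^*$. The action gap, the temporal-difference (TD) error at $Q^*$, and its variance are
\[
\Delta(s,a)=V^*(s)-Q^*(s,a),\qquad
\delta^*(i,s')=r(i,s')+\gamma V^*(s')-Q^*(i),\qquad
\sigma_i^2=\sum_{s'}P(i,s')\delta^*(i,s')^2 .
\]
We write $\sigma_{\max}=\max_i\sigma_i$. For $v\in\mathbb R^n$, define
\[
(Mv)(s)=\max_a\{v(s,a)-\Delta(s,a)\}.
\]
The map $M$ is monotone and nonexpansive in the sup-norm, and $M0=0$.

For a bonus $b\in\mathbb R^n$, let $y[b]$ be the unique solution of the Bellman equation $y=\gamma PM(y+b)$. Equivalently,
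\begin{equation}\label{eq:y}
y[b](i)=\max_\pi\E_\pi\Big[\sum_{t\ge1}\gamma^t(b-\Delta)(s_t,a_t)\,\Big|\,(s_0,a_0)=i\Big],
\end{equation}
where $\pi$ ranges over deterministic stationary policies. Hence $y[\cdot]$ is monotone and convex, $y[0]=0$, and $y[b+\eta\one]=y[b]+\gamma H\eta\one$ for scalars $\eta$.

\subsection{Assumptions and definitions}
The samples $(i_k,s_k')$ are i.i.d., with $i_k\sim d$ and $s_k'\sim P(i_k,\cdot)$. The distribution $d$ need not be stationary for a behavior policy. Q-learning is the recursion
\begin{equation}\label{eq:ql}
Q_{k+1}=Q_k+\alpha\delta_k\one_{i_k},\qquad
\delta_k=r(i_k,s_k')+\gamma\max_aQ_k(s_k',a)-Q_k(i_k).
\end{equation}
We set $D=\operatorname{diag}(d)$, $\rho=1-\alpha d_{\min}/H$ and $L=\log(eH/d_{\min})$. Note that $n\le1/d_{\min}$.

\begin{assumption}\label{as:basic}
We have $d_{\min}>0$, $|r|\le1$ and $\|Q_0\|_\infty\le H$.
\end{assumption}
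\begin{assumption}\label{as:step}
The step-size satisfies $0<\alpha H^2L^2\le c_0$. Here $c_0\le1/16$ is a universal constant, fixed in the proof of Proposition~\ref{prop:upper}.
\end{assumption}
Both assumptions are in force throughout. Each update maps $[-H,H]^n$ into itself and is nonexpansive in the sup-norm. In particular, $\|Q_k-Q^*\|_\infty\le2H$. Also $|\delta^*|\le2H$.

\begin{remark}\label{rem:range}
Put $x=\alpha(H/d_{\min})^3$. The first term of~\eqref{eq:lee} is at least $9H\sqrt x$, and $\alpha H^2L^2\le2x$ because $L^2\le2H/d_{\min}$. When Assumption~\ref{as:step} fails, \eqref{eq:lee} is therefore no better than a constant multiple of the trivial bound $2H$.
\end{remark}

We use two standard inequalities.
\begin{lemma}\label{lem:ineq}
\begin{enumerate}
\item (Bernstein; see~\cite{blm}.) Let $\zeta$ be a finite sum of independent centered variables, each at most $\beta$ in absolute value, with $\E\zeta^2\le\nu^2$. Then $\mathbb P[|\zeta|>\nu\sqrt{2x}+\beta x]\le2e^{-x}$ for all $x>0$.
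\item (Burkholder--Rosenthal; a consequence of~\cite[Theorem~4.1]{pinelis}.) Let $\zeta_t$ be martingale differences, and let $\E_t$ denote expectation given the past. For $p\ge2$,
\[
\Big\|\sum_t\zeta_t\Big\|_{L^p}\le Cp\Big(\Big\|\sum_t\E_t\zeta_t^2\Big\|_{L^{p/2}}^{1/2}+\Big(\sum_t\E|\zeta_t|^p\Big)^{1/p}\Big).
\]
\end{enumerate}
\end{lemma}

\section{Finite-time Analysis of Q-learning from Linear Comparison Systems}

\subsection{Q-learning as a stochastic switching system}
Let $e_k=Q_k-Q^*$. The TD error is $\delta_k=\delta^*(i_k,s_k')+\gamma(Me_k)(s_k')-e_k(i_k)$, so~\eqref{eq:ql} becomes
\begin{equation}\label{eq:err}
e_{k+1}=(I-\alpha D)e_k+\alpha\gamma DP\,Me_k+\alpha w_k+\alpha\tilde w_k,
\end{equation}
where
\[
w_k=\delta^*(i_k,s_k')\one_{i_k},\qquad
\tilde w_k=\big(\gamma(Me_k)(s_k')-e_k(i_k)\big)\one_{i_k}-D(\gamma PMe_k-e_k).
\]
This is the affine switching system of~\cite{lee2023,lee2024}, written as a linear plant with the switching feedback $Me_k$. The vectors $w_k$ are i.i.d.\ and centered, with covariance $\operatorname{diag}(d_i\sigma_i^2)$. The vectors $\tilde w_k$ are martingale differences, and
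\begin{equation}\label{eq:mult}
\E_k|\tilde w_k(i)|^q\le d_i(4\|e_k\|_\infty)^q,\qquad q\ge2.
\end{equation}

The iterates form a Feller chain on the compact set $[-H,H]^n$, so an invariant law exists. A run started from this law, independently of the samples, is called \emph{stationary}. The next lemma, proved in the Appendix, reduces the analysis to such a run.

\begin{lemma}\label{lem:forget}
If a stationary run $Q_k^\circ$ uses the same samples as $Q_k$, then $\E\|Q_k-Q_k^\circ\|_\infty\le CH(\rho^k+\alpha L)$ for all $k\ge0$.
\end{lemma}

\subsection{Linear comparison systems}
We replace the feedback $Me_k$ by a linear filter of the past noise, and we treat its impulse response as a design variable. For a measurable input $U:[0,\infty)\to[-2,2]^{|\mathcal S|\times n}$, let $X$ solve
\begin{equation}\label{eq:sys}
\dot X(t)=D\big(\gamma PU(t)-X(t)\big),\qquad X(0)=I.
\end{equation}
The entries of $X$ stay in $[-2,2]$. For a row-valued function $h$, define the weighted $H_2$ seminorm by
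\[
\|h\|_\sigma^2=\int_0^\infty\sum_jd_j\sigma_j^2h_j(t)^2\,dt .
\]

\begin{definition}\label{def:gamma}
The \emph{fluctuation} and the \emph{mismatch} of $U$ are the vectors
\[
f(i)=\|X_i\|_\sigma,\qquad b(s,a)=\|X_{(s,a)}-U_s\|_\sigma .
\]
The input is \emph{admissible} if both are finite. For $\kappa\ge0$, its \emph{cost} is $G=\|\kappa f+y[\kappa b]\|_\infty$, and
\[
\Gamma(\kappa):=\inf_{U\text{ admissible}}\big\|\kappa f+y[\kappa b]\big\|_\infty .
\]
\end{definition}

The term $\kappa f$ measures the noise in the linear system. The term $y[\kappa b]$ is the largest gain that a policy can collect from the mismatch after paying the action gaps. Since $X$ is affine in $U$ and $y[\cdot]$ is convex and monotone, the cost is convex in $U$.

Two inequalities will be used repeatedly. The kernel $d_ie^{-d_it}$ has unit mass, so any two admissible inputs and their responses satisfy
\begin{equation}\label{eq:lip}
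\|X_i-X_i'\|_\sigma\le\gamma\sum_sP(i,s)\|U_s-U_s'\|_\sigma .
\end{equation}
Next, $\|U_s\|_\sigma\le(f+b)(s,\pi^*(s))$, and~\eqref{eq:y} gives $\gamma\sum_sP(i,s)\kappa b(s,\pi^*(s))\le y[\kappa b](i)$. Therefore
\begin{equation}\label{eq:input}
\kappa\gamma\sum_sP(i,s)\|U_s\|_\sigma\le2G .
\end{equation}

Let $(\Pi v)(s)=v(s,\pi^*(s))$. The feedback $U=\Pi X$ yields $X^*(t)=\exp(tD(\gamma P\Pi-I))$, whose entries lie in $[0,1]$ and decay exponentially. This is the continuous-time form of the lower comparison system in~\cite{lee2024}. Denote its fluctuation and mismatch by $f^*$ and $b^*$.

\begin{lemma}\label{lem:gamma}
The function $\Gamma$ is nondecreasing, and $\Gamma(\theta\kappa)\le\theta\Gamma(\kappa)$ for $\theta\in[0,1]$. Moreover,
\[
\kappa\sigma_{\max}/\sqrt2\le\kappa\|f^*\|_\infty\le\Gamma(\kappa)\le\kappa H\sigma_{\max},
\]
and $\Gamma(\kappa)=\kappa\|f^*\|_\infty$ whenever $\kappa b^*\le\Delta$.
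\end{lemma}
\begin{proof}
The first two claims follow from the monotonicity and convexity of $y[\cdot]$ and from $y[0]=0$. Since $X^*_{ii}(t)\ge e^{-d_it}$, we have $f^*(i)\ge\sigma_i/\sqrt2$.

For an admissible input, put $h(i)=\|X_i-X_i^*\|_\sigma$. By~\eqref{eq:lip}, $h\le\gamma P\Pi(h+b)$. Iterating and using~\eqref{eq:y} with $\pi=\pi^*$ gives $\kappa h\le y[\kappa b]$. Hence $\kappa f^*\le\kappa f+y[\kappa b]$, which proves the middle inequality. If $\kappa b^*\le\Delta$, then $y[\kappa b^*]=0$ and equality holds. Finally, $U=0$ gives $f=b=\sigma/\sqrt2$, and its cost is at most $\kappa\sigma_{\max}(1+\gamma H)=\kappa H\sigma_{\max}$.
\end{proof}

The proofs use the discrete-time counterpart of~\eqref{eq:sys},
\begin{equation}\label{eq:dsys}
X[m+1]=(I-\alpha D)X[m]+\alpha\gamma DPU[m],\qquad X[0]=I,\qquad U[m]\in[-2,2]^{|\mathcal S|\times n},
\end{equation}
with $\|h\|_\sigma^2=\alpha\sum_{m\ge0}\sum_jd_j\sigma_j^2h_j[m]^2$. Again the entries of $X[m]$ lie in $[-2,2]$, and~\eqref{eq:input} holds. Let $\Gamma_\alpha$ be given by Definition~\ref{def:gamma} for this system. The following lemma is proved in the Appendix.

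\begin{lemma}\label{lem:disc}
For all $\kappa\ge0$, $\Gamma(\kappa)\le\Gamma_\alpha(\kappa)\le2\Gamma(\kappa)$.
\end{lemma}

\subsection{Upper bound from a comparison system}
In this subsection and the next, $Q_k$ is a stationary run. Set $p=4L$, so that $n^{2/p}\le d_{\min}^{-2/p}\le2$. The numbers
\[
N=\|e_k\|_{L^p},\qquad \bar\varepsilon=\E\|e_k\|_\infty
\]
do not depend on $k$, and $\bar\varepsilon\le N\le2H$.

\begin{lemma}\label{lem:tail}
Let $\zeta$ be a finite sum of independent centered variables, each at most $8\alpha H$ in absolute value, with $\E\zeta^2\le\alpha\nu^2$. For $\kappa=3L\sqrt\alpha$,
\[
\big\|(|\zeta|-\kappa\nu)_+\big\|_{L^p}\le\kappa\nu/H+40\alpha HL .
\]
\end{lemma}
\begin{proof}
Let $\xi-\log2$ be a standard exponential variable. By Bernstein's inequality, $|\zeta|$ is stochastically dominated by $\nu\sqrt{2\alpha\xi}+8\alpha H\xi$. Concavity gives $\sqrt\xi\le2L+(\xi-4L^2)_+/(4L)$. Furthermore,
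\[
\|(\xi-4L^2)_+\|_{L^p}\le(2e^{-4L^2})^{1/p}p\le8Le^{-L},\qquad \|\xi\|_{L^p}\le5L .
\]
The claim follows because $2L\sqrt{2\alpha}\le\kappa$ and $e^{-L}\le1/H$.
\end{proof}

\begin{proposition}\label{prop:upper}
There is a universal $C_1\ge1$ such that $N\le C_1\big(\Gamma(3L\sqrt\alpha)+\alpha H^2L\big)$.
\end{proposition}
\begin{proof}
Let $\kappa=3L\sqrt\alpha$. Fix an admissible input of~\eqref{eq:dsys} with cost $G$, and write $y=y[\kappa b]$. Define
\[
x_k=\alpha\sum_{m<k}X[m]w_{k-1-m},\qquad
u_k=\alpha\sum_{m<k}U[m]w_{k-1-m},\qquad
\tilde x_k=\alpha\sum_{t<k}(I-\alpha D)^{k-1-t}\tilde w_t .
\]
Then $x_{k+1}=(I-\alpha D)x_k+\alpha\gamma DPu_k+\alpha w_k$. By~\eqref{eq:err}, the difference $z_k=e_k-x_k-\tilde x_k$ satisfies
\begin{equation}\label{eq:z}
z_{k+1}=(I-\alpha D)z_k+\alpha\gamma DP(Me_k-u_k),\qquad z_0=e_0 .
\end{equation}

\emph{Step 1: the linear system.} Put
\[
\chi_k(s)=\max_a\big(|x_k(s,a)-u_k(s)|-\kappa b(s,a)\big)_+ .
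\]
Each $w_t$ has at most one nonzero entry, of size at most $2H$. Lemma~\ref{lem:tail} thus applies to $x_k(i)$ with $\nu=f(i)$, and to $x_k(s,a)-u_k(s)$ with $\nu=b(s,a)$. Since $b(s,a)\le\|f\|_\infty+\|U_s\|_\sigma$, inequality~\eqref{eq:input} gives $\kappa\gamma\sum_sP(i,s)\max_ab(s,a)\le3G$. By Minkowski's inequality and $n^{2/p}\le2$,
\begin{equation}\label{eq:step1}
\|x_k\|_{L^p}\le4G+80\alpha HL,\qquad
\|\gamma P\chi_k\|_{L^p}\le6G/H+80\alpha HL .
\end{equation}

\emph{Step 2: the multiplicative noise.} The entry $\tilde x_k(i)$ is the sum of the martingale differences $\zeta_t=\alpha(1-\alpha d_i)^{k-1-t}\tilde w_t(i)$. By~\eqref{eq:mult},
\[
\Big\|\sum_t\E_t\zeta_t^2\Big\|_{L^{p/2}}\le16\alpha N^2,\qquad
\sum_t\E|\zeta_t|^p\le\alpha^{p-1}(4N)^p\le(4\sqrt\alpha N)^p .
\]
Lemma~\ref{lem:ineq} therefore gives
\begin{equation}\label{eq:step2}
\|\tilde x_k\|_{L^p}\le CL\sqrt\alpha\,N .
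\end{equation}

\emph{Step 3: the comparison.} Let $\theta_k=\|\tilde x_k\|_\infty+\|\gamma P\chi_k\|_\infty$ and $\omega_i=\alpha d_i/H$. Define scalars by
\[
\psi_0=2H,\qquad \psi_{k+1}=\max_i\{(1-\omega_i)\psi_k+\omega_iH\theta_k\}.
\]
We claim that $|z_k|\le y+\psi_k\one$ on every sample path. This holds at $k=0$. Assume it at $k$, and note that
\[
(Me_k-u_k)(s)=\max_a\big\{z_k(s,a)+\tilde x_k(s,a)+x_k(s,a)-u_k(s)-\Delta(s,a)\big\}.
\]
Bound the maximum from above term by term, and from below by the term $a=\pi^*(s)$, for which $\Delta=0$. This gives
\[
|Me_k-u_k|\le M(y+\kappa b)+\chi_k+(\psi_k+\|\tilde x_k\|_\infty)\one .
\]
Insert this into~\eqref{eq:z} and use $\gamma PM(y+\kappa b)=y$. We obtain $|z_{k+1}(i)|\le y(i)+(1-\omega_i)\psi_k+\omega_iH\theta_k$, which proves the claim.

By convexity, $\psi_{k+1}^p\le\rho\psi_k^p+(\alpha/H)(H\theta_k)^p$. Since $1-\rho=\alpha d_{\min}/H$, it follows that
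\[
\limsup_k\|\psi_k\|_{L^p}\le d_{\min}^{-1/p}H\sup_k\|\theta_k\|_{L^p}\le2H\sup_k\|\theta_k\|_{L^p}.
\]
For every $k$ we have $N\le\|x_k\|_{L^p}+\|\tilde x_k\|_{L^p}+G+\|\psi_k\|_{L^p}$. Letting $k\to\infty$ and using~\eqref{eq:step1} and~\eqref{eq:step2} yields
\[
N\le C(G+\alpha H^2L)+CHL\sqrt\alpha\,N .
\]
Choose $c_0$ so that the coefficient of $N$ on the right is at most $1/2$. Taking the infimum over inputs and applying Lemma~\ref{lem:disc} completes the proof.
\end{proof}

\subsection{Lower bound by projection}
We now construct a comparison system from Q-learning itself, by projecting the stationary run onto the span of the noise. Its mismatch is essentially the linear part of the empirical gap
\[
\Delta_k(s,a):=\max_{a'}Q_k(s,a')-Q_k(s,a)=(Me_k)(s)-e_k(s,a)+\Delta(s,a).
\]
Because $\Delta_k\ge0$, its linear part cannot be much larger than its mean. The mean, in turn, determines the bias exactly. Indeed, expectations in~\eqref{eq:err} give $\E e_k=\gamma P\,\E Me_k$. The display above holds for every $a$, so $\E Me_k=M(\E e_k+\E\Delta_k)$. Hence
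\begin{equation}\label{eq:bias}
\E e_k=y[\E\Delta_k].
\end{equation}

\begin{proposition}\label{prop:lower}
There is a universal $c>0$ such that $\bar\varepsilon\ge\Gamma\big(c\sqrt{\alpha/L}\big)-\alpha H^2$.
\end{proposition}
\begin{proof}
\emph{Step 1: the projected system.} Let $J=\{j:\sigma_j>4\bar\varepsilon\}$. For $j\in J$ and $m\ge0$, set
\[
\hat X_{ij}[m]=\frac{\E[e_{m+1}(i)\,w_0(j)]}{\alpha d_j\sigma_j^2},\qquad
\hat U_{sj}[m]=\frac{\E[(Me_{m+1})(s)\,w_0(j)]}{\alpha d_j\sigma_j^2},
\]
and let the other columns be zero. The noise terms of~\eqref{eq:err} at times $k\ge1$ are orthogonal to $w_0$. Hence $(\hat X,\hat U)$ obeys the recursion in~\eqref{eq:dsys}. Since $e_0$ is independent of the sample at time $0$, column $j\in J$ of $\hat X[0]$ is $\lambda_j\one_j$, where
\[
\lambda_j=1+\frac{\gamma\,\E[(Me_0)(s_0')\,\delta^*(j,s_0')\mid i_0=j]}{\sigma_j^2}\ge1-\frac{\bar\varepsilon}{\sigma_j}\ge\frac34 .
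\]

To bound the entries, let $e'_{m+1}$ be the error of the run that skips the update at time $0$. It is independent of $w_0$, so subtracting $e'_{m+1}$ and $Me'_{m+1}$ does not change the numerators above. Nonexpansiveness gives
\[
\|Me_{m+1}-Me'_{m+1}\|_\infty\le\|e_{m+1}-e'_{m+1}\|_\infty\le\alpha\big(|\delta^*(i_0,s_0')|+2\|e_0\|_\infty\big).
\]
Thus $|\hat X_{ij}[m]|$ and $|\hat U_{sj}[m]|$ are at most $1+2\bar\varepsilon/\sigma_j\le3/2$ for $j\in J$.

Define $U$ by dividing column $j\in J$ of $\hat U$ by $\lambda_j$, and keep the other columns zero. Its entries lie in $[-2,2]$. In its response $X$, column $j\in J$ is that of $\hat X$ divided by $\lambda_j$. Column $j\notin J$ is $(1-\alpha d_j)^m\one_j$. Such a column affects row $j$ only, and adds at most $\sigma_j\le4\bar\varepsilon$ to its seminorm. Consequently,
\begin{equation}\label{eq:fb}
f(i)\le\tfrac43\|\hat X_i\|_\sigma+4\bar\varepsilon,\qquad
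b(s,a)\le\tfrac43\|\hat U_s-\hat X_{(s,a)}\|_\sigma+4\bar\varepsilon .
\end{equation}

\emph{Step 2: a level-one inequality.} By Proposition~\ref{prop:upper} and Lemma~\ref{lem:gamma}, $N\le3C_1HL(\sqrt\alpha\,\sigma_{\max}+\alpha H)$. Let $\ell=C_2L$ and $\kappa=\frac14\sqrt{\alpha/\ell}$. Since $H\le e^L$ and $L\ge1$, a sufficiently large universal $C_2\ge4$ ensures
\begin{equation}\label{eq:ell}
2Ne^{-\ell/4}\le\frac{\sqrt\alpha\,\sigma_{\max}+\alpha H}{20H\sqrt\ell}\le\frac{\kappa\sigma_{\max}}{5H}+\alpha H .
\end{equation}

Fix $k$, and let $(Z,h)$ be either $(e_k(i),\hat X_i)$ or $(\Delta_k(s,a),\hat U_s-\hat X_{(s,a)})$. Put $\mu=\E|Z|$. In both cases $Z$ is within $2\|e_k\|_\infty$ of a constant, so $\|Z\|_{L^4}\le\mu+4N$. The variables $w_t(j)$, for $t<k$ and $j\in J$, are centered and mutually orthogonal. By stationarity, the orthogonal projection of $Z$ onto their span is
\[
\hat Z=\alpha\sum_{m<k}h[m]\,w_{k-1-m}.
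\]
This is a sum of independent centered variables bounded by $6\alpha H$. Let $\nu^2=\E\hat Z^2=\E[Z\hat Z]$. By Bernstein's inequality, the event $|\hat Z|>\nu\sqrt{2\ell}+6\alpha H\ell$ has probability at most $2e^{-\ell}$. Split $\E[Z\hat Z]$ according to this event, and apply H\"older's inequality with exponents $4,2,4$ on it. This gives
\[
\nu^2\le\mu\big(\nu\sqrt{2\ell}+6\alpha H\ell\big)+\nu\big(\mu+8Ne^{-\ell/4}\big).
\]
Solving this quadratic inequality, and using $\ell\ge4$ and $\sqrt{6\alpha H\mu}\le\mu+\frac32\alpha H$, we find
\[
\nu\le\mu(\sqrt{2\ell}+1)+8Ne^{-\ell/4}+\sqrt{6\alpha H\ell\mu}\le3\sqrt\ell\,\big(\mu+\alpha H+2Ne^{-\ell/4}\big).
\]
The number $\mu$ does not depend on $k$, and $\nu\uparrow\sqrt\alpha\|h\|_\sigma$ as $k\to\infty$. With~\eqref{eq:ell}, we conclude that
\begin{equation}\label{eq:level}
\tfrac43\kappa\|h\|_\sigma\le\E|Z|+2\alpha H+\frac{\kappa\sigma_{\max}}{5H}.
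\end{equation}

\emph{Step 3: the cost.} Put $\eta=2\alpha H+\kappa\sigma_{\max}/(5H)+4\kappa\bar\varepsilon$. Since $\Delta_k\ge0$, inequalities~\eqref{eq:fb} and~\eqref{eq:level} show that $U$ is admissible and that
\[
\kappa f\le(\bar\varepsilon+\eta)\one,\qquad \kappa b\le\E\Delta_k+\eta\one .
\]
By~\eqref{eq:bias}, $y[\kappa b]\le\E e_k+\gamma H\eta\one\le(\bar\varepsilon+\gamma H\eta)\one$. Lemma~\ref{lem:disc} and $4\kappa H\le1$ now give
\[
\Gamma(\kappa)\le\Gamma_\alpha(\kappa)\le2\bar\varepsilon+H\eta\le3\bar\varepsilon+2\alpha H^2+\kappa\sigma_{\max}/5 .
\]
The last term is at most $\Gamma(\kappa)/2$ by Lemma~\ref{lem:gamma}. Hence $\bar\varepsilon\ge\Gamma(\kappa)/6-\alpha H^2\ge\Gamma(\kappa/6)-\alpha H^2$.
\end{proof}

\subsection{Analysis of original system}
We return to an arbitrary initial iterate.

\begin{theorem}[Instance-wise bound]\label{thm:main}
There are universal constants $c,C>0$ such that, for every MDP, sampling distribution, initial iterate and step-size satisfying Assumptions~\ref{as:basic} and~\ref{as:step}, and for every $k\ge0$,
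\[
\Gamma\big(c\sqrt{\alpha/L}\big)-R_k\le\E\|Q_k-Q^*\|_\infty\le\Gamma\big(CL\sqrt\alpha\big)+R_k,
\qquad R_k=C(H\rho^k+\alpha H^2L).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:forget}, $\E\|Q_k-Q^*\|_\infty$ differs from $\bar\varepsilon$ by at most $CH(\rho^k+\alpha L)$. Proposition~\ref{prop:lower} gives the left inequality. For the right one, use $\bar\varepsilon\le N$ and Proposition~\ref{prop:upper}, and note that $C_1\Gamma(3L\sqrt\alpha)\le\Gamma(3C_1L\sqrt\alpha)$ by Lemma~\ref{lem:gamma}.
\end{proof}

If $\sigma_{\max}>0$, both terms involving $\Gamma$ are of order $\sqrt\alpha$ as $\alpha\to0$, by Lemma~\ref{lem:gamma}. The remainder $\alpha H^2L$ is then of lower order. The logarithms sit inside $\Gamma$, which can grow faster than linearly when the noise level crosses an action gap. The theorem is therefore best read as a statement about the largest usable step-size.

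\begin{corollary}[Critical step-size]\label{cor:step}
For $\varepsilon\in(0,1]$, let $\kappa_\varepsilon=\sup\{\kappa\ge0:\Gamma(\kappa)\le\varepsilon\}$. There are universal constants $c',C'>0$ with the following property. Suppose that $\alpha H^2L^2\le c'\varepsilon$ and $k\ge\frac{H}{\alpha d_{\min}}\log\frac{C'H}{\varepsilon}$. Then
\[
\alpha<c'\kappa_\varepsilon^2/L^2\ \Longrightarrow\ \E\|Q_k-Q^*\|_\infty\le\varepsilon,
\qquad
\alpha>C'L\kappa_\varepsilon^2\ \Longrightarrow\ \E\|Q_k-Q^*\|_\infty>\varepsilon .
\]
In particular, a suitable constant step-size attains accuracy $\varepsilon$ with
\begin{equation}\label{eq:sc}
\tilde{\mathcal O}\Big(\frac{H}{d_{\min}\kappa_\varepsilon^2}+\frac{H^3}{d_{\min}\varepsilon}\Big)
\end{equation}
samples.
\end{corollary}
\begin{proof}
Let $c,C$ be as in Theorem~\ref{thm:main}. For small $c'$ and large $C'$, the hypotheses imply Assumption~\ref{as:step} and $R_k\le\varepsilon/2$. In the first case, $2CL\sqrt\alpha<\kappa_\varepsilon$, so $\Gamma(CL\sqrt\alpha)\le\varepsilon/2$ by Lemma~\ref{lem:gamma}. In the second case, $\frac c2\sqrt{\alpha/L}>\kappa_\varepsilon$, so $\Gamma(c\sqrt{\alpha/L})>2\varepsilon$. The choice $\alpha=\frac{c'}{2L^2}\min\{\kappa_\varepsilon^2,\varepsilon/H^2\}$ gives~\eqref{eq:sc}.
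\end{proof}

\section{Comparative analysis}

To compare Theorem~\ref{thm:main} with earlier bounds, we first estimate $\Gamma$ explicitly. Let $\mathcal N(g)$ be the set of states having an action $a\ne\pi^*(s)$ with $\Delta(s,a)<g$. Define the total variance and the near-tie count by
\[
\mathcal V=\max_{\pi,i}\E_\pi\Big[\sum_{t\ge0}\gamma^t\sigma^2_{(s_t,a_t)}\Big],\qquad
K(g)=\max_{\pi,i}\E_\pi\Big[\sum_{t\ge1}\gamma^t\one_{\mathcal N(g)}(s_t)\Big]\le H,
\]
where trajectories start at the pair $i$.

\begin{proposition}\label{prop:explicit}
We have $\mathcal V\le4H^2$ and
\[
\Gamma(\kappa)\le\kappa\sqrt{\mathcal V}\Big(1+\sqrt{K(3\kappa\sqrt{\mathcal V})}\Big)\le4\kappa H^{3/2}.
\]
\end{proposition}
\begin{proof}
The bound on $\mathcal V$ is the total variance estimate of~\cite{azar}, which we prove with a quadratic certificate as in~\cite{peng}. The function $\phi(v)=4H^2-(H-v)^2$ is concave, increasing and nonnegative on $[-H,H]$. Hence $\phi(r+\gamma V^*(s'))\ge\gamma\phi(Q^*(s',a))$ for every $a$. Also $\phi(Q^*(i))=\sigma_i^2+\sum_{s'}P(i,s')\phi(r(i,s')+\gamma V^*(s'))$. Iterating along any policy gives $\mathcal V\le4H^2$.

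For $\mathcal C\subseteq\mathcal S$, let $\Pi_{\mathcal C}$ be $\Pi$ with the rows in $\mathcal C$ set to zero. The feedback $U=\Pi_{\mathcal C}X$ has the response $X^{\mathcal C}(t)=\exp(tD(\gamma P\Pi_{\mathcal C}-I))$. Its entries lie in $[0,1]$, and $\int_0^\infty X^{\mathcal C}(t)D\,dt=(I-\gamma P\Pi_{\mathcal C})^{-1}$. Therefore
\[
\|X_i^{\mathcal C}\|_\sigma^2\le v^{\mathcal C}(i)\le\mathcal V,\qquad v^{\mathcal C}:=(I-\gamma P\Pi_{\mathcal C})^{-1}\sigma^2 .
\]
We use the input $U=\Pi_{\mathcal N}X$ with $\mathcal N=\mathcal N(3\kappa\sqrt{\mathcal V})$. Its fluctuation is at most $\sqrt{\mathcal V}$, so it remains to bound $y[\kappa b]$.

Fix an initial pair and a policy $\pi$, and write $\mu(v)=\E_\pi\sum_{t\ge1}\gamma^tv(s_t,a_t)$. Let $\mathcal B=\{s\notin\mathcal N:\pi(s)\ne\pi^*(s)\}$, $\mathcal C=\mathcal N\cup\mathcal B$, and $h(i)=\|X_i^{\mathcal N}-X_i^{\mathcal C}\|_\sigma$. At the pair $(s,\pi(s))$,
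\[
\kappa b-\Delta\le
\begin{cases}
0,&s\notin\mathcal C,\\
-\kappa\sqrt{\mathcal V},&s\in\mathcal B,\\
\kappa(\sqrt{v^{\mathcal C}}+h),&s\in\mathcal N.
\end{cases}
\]
By definition and by~\eqref{eq:lip},
\[
v^{\mathcal C}=\sigma^2+\gamma P\Pi_{\mathcal C}v^{\mathcal C},\qquad
h\le\gamma\sqrt{\mathcal V}P\one_{\mathcal B}+\gamma P\Pi_{\mathcal C}h .
\]
Since $\pi=\pi^*$ outside $\mathcal C$, a shift of the time index gives $\mu(\gamma P\Pi_{\mathcal C}v)\le\mu(v)-\mu(\one_{\mathcal C}v)$ for $v\ge0$. Likewise $\mu(\gamma P\one_{\mathcal B})\le\mu(\one_{\mathcal B})$. It follows that $\mu(\one_{\mathcal C}v^{\mathcal C})\le\mathcal V$ and $\mu(\one_{\mathcal C}h)\le\sqrt{\mathcal V}\mu(\one_{\mathcal B})$. The contribution of $h$ is thus offset by that of $\mathcal B$, and the Cauchy--Schwarz inequality gives
\[
\mu(\kappa b-\Delta)\le\kappa\,\mu\big(\one_{\mathcal N}\sqrt{v^{\mathcal C}}\big)\le\kappa\sqrt{\mathcal V\,K(3\kappa\sqrt{\mathcal V})}.
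\]
Formula~\eqref{eq:y} completes the proof.
\end{proof}

The upper bound of Theorem~\ref{thm:main} is therefore at most $C(H^{3/2}L\sqrt\alpha+H\rho^k)$. Since $L\le H/d_{\min}$, this and Remark~\ref{rem:range} imply~\eqref{eq:lee} for all $\alpha\in(0,1)$, up to a universal constant and without the term $k\rho^{k-1}$. Proposition~\ref{prop:explicit} also gives $\kappa_\varepsilon^{-2}\le9\mathcal V(1+K(\varepsilon))/\varepsilon^2$, which yields the last row of Table~\ref{tab}. That row never exceeds the quartic order of~\cite{li2024,peng}, up to logarithms. It is smaller when $\mathcal V\ll H^2$ or $K(\varepsilon)\ll H$.

\begin{table}[h]
\caption{Sample complexity up to logarithmic factors for $\varepsilon\le1$; $t_{\rm mix}$ is a mixing time and $t_{\rm hit}$ a hitting time}\label{tab}
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{llll}
\hline
Method & Sample complexity & Observation model & Lower bound on the error\\
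\hline
Lee~\cite{lee2024} & $\frac{d_{\max}^2n^2H^6}{d_{\min}^4\varepsilon^2}$ & i.i.d. & --\\
Chen et al.~\cite{chen} & $\frac{H^5}{d_{\min}^3\varepsilon^2}$ & Markovian & --\\
Li et al.~\cite{li2024} & $\frac{H^4}{d_{\min}\varepsilon^2}+\frac{Ht_{\rm mix}}{d_{\min}}$ & Markovian & hard instances\\
Peng~\cite{peng} & $\frac{H^4}{d_{\min}\varepsilon^2}+t_{\rm hit}$ & Markovian & hard instances\\
Corollary~\ref{cor:step} & $\frac{H}{d_{\min}\kappa_\varepsilon^2}+\frac{H^3}{d_{\min}\varepsilon}$ & i.i.d. & every instance\\
Corollary~\ref{cor:step} with Proposition~\ref{prop:explicit} & $\frac{H\mathcal V(1+K(\varepsilon))}{d_{\min}\varepsilon^2}+\frac{H^3}{d_{\min}\varepsilon}$ & i.i.d. & --\\
\hline
\end{tabular}
\end{table}

Gaps and variances alone cannot determine the error. The following example, a variation on the hard instances of~\cite{azar,li2024}, shows this. The states are $0,1,+,-$. State $0$ has two actions, whose pairs we call $A$ and $B$, and both lead to state $1$. The other states have one action each. From state $1$, the process moves to $0$ with probability $\gamma$, and to each of $+$ and $-$ with probability $1/(2H)$. The states $\pm$ are absorbing with rewards $\pm1$. All other rewards are zero. Let $d_1=d_+=d_-=1/5$.

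\begin{proposition}\label{prop:example}
Let $H\ge16$. If $(d_A,d_B)=(\frac15,\frac15)$, then $\Gamma(\kappa)\le2\kappa H$. If $(d_A,d_B)=(\frac1{10},\frac3{10})$, then $\Gamma(\kappa)\ge\kappa H^{3/2}/100$.
\end{proposition}
\begin{proof}
Here $\Delta=0$, $\sigma_1=\gamma\sqrt H$, and all other variances vanish. Only the column indexed by state $1$ enters $\|\cdot\|_\sigma$. In the first case, $X^*_{A1}$ and $X^*_{B1}$ solve the same equation with the same initial value. Hence $b^*=0$, and Lemma~\ref{lem:gamma} gives $\Gamma(\kappa)=\kappa\|f^*\|_\infty\le\kappa\sqrt{\mathcal V}\le2\kappa H$.

In the second case, take any admissible input and put $\beta=\max\{b(A),b(B),b(1)\}/\sigma_1$. For a row $h$, let $\langle h\rangle=\frac15\int_0^\infty e^{-t/5}h_1(t)\,dt$. By the Cauchy--Schwarz inequality, $|\langle h\rangle|\le\|h\|_\sigma/\sigma_1$. The Laplace transform of~\eqref{eq:sys} at $1/5$ reads
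\[
\langle X_A\rangle=\frac\gamma3\langle U_1\rangle,\qquad
\langle X_B\rangle=\frac{3\gamma}5\langle U_1\rangle,\qquad
\langle X_1\rangle=\frac12+\frac{\gamma^2}2\langle U_0\rangle+\frac{\gamma}{4H}\langle U_++U_-\rangle .
\]
Both $\langle X_A\rangle$ and $\langle X_B\rangle$ are within $\beta$ of $\langle U_0\rangle$. Since $4\gamma/15\ge1/4$, we get $|\langle U_1\rangle|\le8\beta$, and then $|\langle X_1\rangle|\le9\beta$ and $|\langle U_0\rangle|\le4\beta$. The third equation and $|\langle U_\pm\rangle|\le2$ give $\frac12\le11\beta+\frac1{16}$, so $\beta\ge7/176$.

Starting from $A$, each of the states $0$ and $1$ is visited at times $t\ge1$ with total discounted weight at least $\gamma^3/(1-\gamma^3)\ge\gamma^3H/3$. In~\eqref{eq:y}, choose at state $0$ the action with the larger mismatch. Then $y[\kappa b](A)\ge\kappa\beta\gamma^4H^{3/2}/3\ge\kappa H^{3/2}/100$.
\end{proof}

In this example $L=O(\log H)$. By Propositions~\ref{prop:upper} and~\ref{prop:lower}, the stationary error is $O(HL\sqrt\alpha)$ in the first case and, for large $H$, $\Omega(H^{3/2}\sqrt{\alpha/L})$ in the second. The reason is that the two tied entries follow the same noisy signal. When they follow it at different speeds, the maximum repeatedly selects whichever is higher. The MDP is the same in both cases, and the sampling probabilities differ by a factor of at most two. A bound that is insensitive to such a change, as all the explicit bounds in Table~\ref{tab} are, cannot be tight in both.

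Theorem~\ref{thm:main} has limitations. It concerns i.i.d.\ observations, as does~\cite{lee2024}, whereas~\cite{li2024,peng} allow Markovian ones. It is the error level that is tight on every instance. The transient $H\rho^k$ and the remainder $\alpha H^2L$ are worst-case terms, so~\eqref{eq:sc} is only an upper bound on the sample complexity. The logarithmic factors have not been optimized.

\section{Conclusion}
We have bounded the final iterate error of constant step-size Q-learning from both sides by the value of one convex design problem. Every admissible linear comparison system gives an upper bound, and a nearly optimal one is obtained by projecting Q-learning onto its own noise. Within the range of Corollary~\ref{cor:step}, this determines the largest usable step-size of each instance up to logarithmic factors. Open directions include Markovian observations, step-sizes between $H^{-2}$ and $H^{-1}$, and the use of $\Gamma$ to design behavior policies.

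\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:forget}]
Put $\eta=\sqrt{\alpha\log n}\le1/4$ and $q=H(\log n)/\eta>1$, so that $\eta/q=\alpha/H$. Let $Y_k=|Q_k-Q_k^\circ|$ and $N_k=\max_i\|Y_k(i)\|_{L^q}$. The entry $Y_k(i)$ changes only if $i_k=i$, and then
\[
Y_{k+1}(i)\le(1-\alpha)Y_k(i)+\alpha\gamma\|Y_k\|_\infty .
\]
We have $\gamma n^{1/q}=(1-1/H)e^{\eta/H}\le1-(1-\eta)/H$. The $q$th moment of the right side is therefore at most
\[
\big(1-\alpha(1-\eta)/H\big)^qN_k^q\le e^{-\eta(1-\eta)}N_k^q\le\big(1-\eta(1-2\eta)\big)N_k^q .
\]
Since $i_k$ is independent of $Y_k$, it follows that $N_{k+1}^q\le(1-d_{\min}\eta(1-2\eta))N_k^q$. Using $e^{-(1-\rho)}\le\rho^\rho$ and $1-\rho\le\alpha/2\le\eta$, we get
\[
N_k\le2He^{-(1-\rho)(1-2\eta)k}\le2H\rho^{(1-3\eta)k}.
\]
If $\rho^{3\eta k}\ge1/e$, then $\rho^{(1-3\eta)k}\le e\rho^k$. Otherwise $\rho^{(1-3\eta)k}\le e^{1-1/(3\eta)}\le C\eta^2\le C\alpha L$. Finally, $\E\|Y_k\|_\infty\le n^{1/q}N_k\le2N_k$.
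\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
Given an admissible input of~\eqref{eq:dsys}, let $p_m(t)=e^{-t/\alpha}(t/\alpha)^m/m!$, and set $U(t)=\sum_mp_m(t)U[m]$ and $X(t)=\sum_mp_m(t)X[m]$. The entries of $U(t)$ lie in $[-2,2]$, $X(0)=I$, and
\[
\dot X=\sum_mp_m\,\frac{X[m+1]-X[m]}{\alpha}=D(\gamma PU-X).
\]
Since $\int_0^\infty p_m(t)\,dt=\alpha$, Jensen's inequality shows that neither $f$ nor $b$ increases. Hence $\Gamma\le\Gamma_\alpha$.

Conversely, take an admissible input of~\eqref{eq:sys} with cost $G$. Let $U[m]$ and $\bar X[m]$ be the averages of $U(t)$ and $X(t)$ over $[\alpha m,\alpha(m+1)]$. Averaging does not increase the seminorms. Let $X[m]$ be the response of~\eqref{eq:dsys} to $U[m]$, and put
\[
E[m]=X(\alpha m)-\bar X[m],\qquad F[m]=X[m]-X(\alpha m).
\]
The Cauchy--Schwarz inequality gives $\|E_i\|_\sigma\le\alpha\|\dot X_i\|_\sigma$. By~\eqref{eq:sys} and~\eqref{eq:input}, $\kappa\|\dot X_i\|_\sigma\le3G$. Moreover, $F[0]=0$ and $F[m+1]=(I-\alpha D)F[m]-\alpha DE[m]$, so $\|F_i\|_\sigma\le\|E_i\|_\sigma$ by Young's convolution inequality. As $X[m]-\bar X[m]=E[m]+F[m]$, each entry of $\kappa f$ and $\kappa b$ increases by at most $6\alpha G$. The discrete cost is therefore at most $(1+6\alpha H)G\le2G$.
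\end{proof}

\end{document}
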